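# How discontinuous must a stationary prediction strategy be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk constructed an algorithm that asymptotically predicts every sequence as well as any continuous stationary strategy. His algorithm needs a clock, and he observed that a strategy which is itself continuous and stationary cannot do the same. We determine how much discontinuity is needed to replace the clock. For every compact convex game of prediction, the minimax regret of stationary strategies with level of discontinuity at most $m$ is exactly $\rho/m$, where $\rho$ is the minimax regret in a single round. If the competitor's loss is multiplied by $c\ge1$, the value is $\rho/(1+c+\dots+c^{m-1})$. The upper bound holds for all individual sequences, and the lower bound already holds for ergodic processes. In particular, if the conditional probability of the next bit of an ergodic process is estimated by reading the past backwards and making at most $m$ guesses, the minimax mean squared error is $1/(4m)$.

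## 1 Introduction

A prediction strategy with access to an infinite past is *stationary* if it does not know the current time. Vovk [16] argued that this is a natural requirement, and showed that a single algorithm competes with all continuous stationary strategies. That algorithm is not stationary, and Section 7 of [16] points out that universality, stationarity and continuity are incompatible. Vovk gives up stationarity. Here we keep it and ask how much continuity has to be given up.

Discontinuity has a standard scale, Hertling's levels [7]. Continuous functions have level 1, and level $m$ corresponds to computing a function in at most $m$ attempts [3]. We find the minimax regret at every finite level. It depends on the loss function only through one constant.

Section 2 contains the definitions and Theorems 1–3, which are proved in Sections 3–5. Earlier work is discussed in Section 6, and open questions in Section 7.

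## 2 Main results

We work under the conditions of Theorem 1 of [16]. The signal space $\mathbf X$ and the observation space $\mathbf Y$ are non-empty compact metric spaces. The prediction space $\Gamma$ is a non-empty compact convex subset of a Banach space. The loss function $\lambda:\Gamma\times\mathbf Y\to\mathbb R$ is continuous, and convex in its first argument.

Reality chooses a sequence $(x_n,y_n)_{n\in\mathbb Z}$ in $\Omega:=(\mathbf X\times\mathbf Y)^{\mathbb Z}$. On round $n=1,2,\dots$, Predictor sees the *history*
$$\sigma_n:=(\dots,x_{n-1},y_{n-1},x_n),$$
chooses $\gamma_n\in\Gamma$, and loses $\lambda(\gamma_n,y_n)$. Histories form a compact metrizable space $\Sigma$ in the product topology. We write $T:\Sigma\to\Sigma$ for the map $\sigma_n\mapsto\sigma_{n-1}$. A *stationary strategy* is a function $S:\Sigma\to\Gamma$.

We assume that the loss is normalized:
$$\min_{\gamma\in\Gamma}\lambda(\gamma,y)=0\qquad\text{for all }y\in\mathbf Y.\tag{1}$$
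This can be arranged by subtracting a function of $y$, which does not affect differences between the losses of strategies. The minimax regret in a single round is then
$$\rho:=\min_{\gamma\in\Gamma}\max_{y\in\mathbf Y}\lambda(\gamma,y).$$

Fix $c\ge1$. The *$c$-regret* of a stationary strategy $S$ is
$$R_c(S):=\sup\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Bigl(\lambda(S(\sigma_n),y_n)-c\,\lambda(D(\sigma_n),y_n)\Bigr),\tag{2}$$
where the supremum is over all sequences in $\Omega$ and all continuous $D:\Sigma\to\Gamma$. The main case is $c=1$: the condition $R_1(S)\le0$ is CS universality in the sense of [16]. We use the notation
$$[j]:=1+c+\dots+c^{j-1},\qquad[0]:=0.$$
Thus $[j]=j$ when $c=1$.

### Levels of discontinuity

A strategy $S$ has *level at most $m$* if there is an upper semicontinuous function $J:\Sigma\to\{1,\dots,m\}$ such that the restriction of $S$ to each set $\{J=j\}$ is continuous. We call $J$ a *counter* for $S$.

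Equivalently, remove from $\Sigma$ the largest open set on which $S$ is continuous, do the same for the restriction of $S$ to the remainder, and so on; nothing should be left after $m$ steps. Strategies of finite level are Borel.

### Upper bound: individual sequences

**Theorem 1.** *For every $m\ge1$ and $\epsilon>0$ there is a stationary strategy $S$ of level at most $m$ with*
$$R_c(S)\le\frac{\rho}{[m]}+\epsilon.$$

### Lower bound: ergodic Reality

For a stationary probability measure $\mu$ on $\Omega$ and a bounded Borel function $f$ on $\Sigma\times\mathbf Y$, write $\mathbb E_\mu f$ for the expectation of $f(\sigma_0,y_0)$. For Borel $S$ set
$$R^{\rm erg}_c(S):=\sup\ \mathbb E_\mu\bigl(\lambda(S(\sigma_0),y_0)-c\,\lambda(D(\sigma_0),y_0)\bigr),$$
where the supremum is over stationary ergodic $\mu$ and continuous $D$. The ergodic theorem gives $R^{\rm erg}_c(S)\le R_c(S)$.

**Theorem 2.** *Every stationary strategy $S$ of level at most $m$ satisfies*
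$$R_c^{\rm erg}(S)\ge\frac{\rho}{[m]}.$$
*The inequality is strict if $m\ge2$ and $\rho>0$.*

Together the two theorems give
$$\inf_S R_c(S)=\inf_S R^{\rm erg}_c(S)=\frac{\rho}{1+c+\dots+c^{m-1}},\tag{3}$$
where $S$ ranges over the stationary strategies of level at most $m$.

So in the worst case a continuous stationary strategy is no better than a constant. Regret $\epsilon$ requires level about $\rho/\epsilon$. If Predictor is content with twice the competitor's loss plus $\epsilon$, the required level drops to about $\log_2(\rho/\epsilon)$.

**Remark.** Randomization removes the need for convexity. Let $\Gamma$ be any compact metric space, and let $g_1,g_2,\dots$ be dense in the unit ball of $C(\Gamma)$. The map $\gamma\mapsto(2^{-i}\int g_i\,d\gamma)_i$ is an affine homeomorphism from the probability measures on $\Gamma$ onto a compact convex subset of $\ell^2$. Hence (3) holds for strategies that output probability measures and are charged their expected loss. For classification into $d$ classes with the 0–1 loss and $c=1$, the value is $(1-1/d)/m$.

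**Remark.** For the logarithmic loss on $d$ letters, with strictly positive forecasts and $c=1$, the value is $(\ln d)/m$. Indeed, mixing forecasts with the uniform distribution, taken with weight $\tau$, does not increase the level and increases the loss by at most $-\ln(1-\tau)$. The mixed forecasts form a compact convex game in which, after normalization, $\rho=\ln d+\ln(1-\tau+\tau/d)$. Now let $\tau\to0$.

### Guessing the next observation

For finite $\mathbf X$ and $\mathbf Y$ the result can be stated without topology. An *$m$-guess rule* reads $x_n,y_{n-1},x_{n-1},\dots$ one symbol at a time. At any stage it may announce a guess in $\Gamma$, depending only on the symbols read. On every history it must announce at least one and at most $m$ guesses. Its last guess defines a stationary strategy.

**Theorem 3.** *If $\mathbf X$ and $\mathbf Y$ are finite, (3) remains true when $S$ ranges over the $m$-guess rules. In particular, for binary processes without signals and guesses in $[0,1]$,*
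$$\inf_S\ \sup_{\mu\ \mathrm{ergodic}}\ \mathbb E_\mu\bigl(S(\sigma_0)-\mu(y_0=1\mid y_{-1},y_{-2},\dots)\bigr)^2=\frac1{4m}.$$

## 3 Proof of Theorem 1

In this section and the next we rescale the loss so that $0\le\lambda\le1$. Fix $\gamma^*\in\Gamma$ with $\max_y\lambda(\gamma^*,y)=\rho$. The constant strategy $\gamma^*$ settles the case $m=1$, so let $m\ge2$ and $\epsilon<1$.

The constant in the theorem has a simple explanation. Put $r=\rho/[m]$. Predictor starts with $\gamma^*$, whose loss is at most $[m]r$, and switches to a competitor whenever his $c$-regret against it exceeds $r$. Since $[j]=1+c[j-1]$, a switch lowers the bound on his loss from $[j]r$ to $[j-1]r$. After $m-1$ switches his loss is at most $r$, and no further switch is needed.

There are two obstacles. Past performance can be misleading, so switches may be wasted; we handle this by spending the switches gradually and tracking a potential. Also, one infinite past can mislead infinitely many comparisons at once; we handle this by hedging among the at most $m$ strategies selected.

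### Two stationary building blocks

The first lemma provides a slowly varying test for $\mathbb E_\mu f>0$.

**Lemma 1.** *Let $f:\Sigma\times\mathbf Y\to\mathbb R$ be continuous and $\kappa>0$. There is a continuous $\theta:\Sigma\to[0,1]$ such that $|\theta-\theta\circ T|\le\kappa$ and, for every stationary $\mu$,*
$$\mathbb E_\mu(\theta f)\ge(\mathbb E_\mu f)^+-\kappa.$$

**Proof.** Let $|f|\le L$. For $a\in(0,1)$ define the continuous functions
$$u(\sigma_n):=a\sum_{i\ge1}(1-a)^{i-1}f(\sigma_{n-i},y_{n-i}),\qquad\psi(t):=\min(1,2t^+/\kappa),$$
and put $\theta:=\psi\circ u$. We have $\mathbb E_\mu u=\mathbb E_\mu f$ and
$$u(\sigma_1)-u(\sigma_0)=a\bigl(f(\sigma_0,y_0)-u(\sigma_0)\bigr).$$
This increment is at most $2aL$ in absolute value, so $|\theta-\theta\circ T|\le4aL/\kappa$.

Let $\Psi$ be an antiderivative of $\psi$. Since $\psi$ is $(2/\kappa)$-Lipschitz,
$$\Psi(u(\sigma_1))-\Psi(u(\sigma_0))\le a\,\theta(\sigma_0)\bigl(f(\sigma_0,y_0)-u(\sigma_0)\bigr)+4a^2L^2/\kappa.$$
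The left-hand side has mean zero by stationarity. Using $t\psi(t)\ge t^+-\kappa/2$, we obtain
$$\mathbb E_\mu(\theta f)\ge\mathbb E_\mu(\theta u)-4aL^2/\kappa\ge(\mathbb E_\mu f)^+-\kappa/2-4aL^2/\kappa.$$
Take $a$ small enough. ∎

**Lemma 2.** *There are positive integers $W\le C$, depending only on $m$ and $\epsilon$, with the following property. For any non-empty family of at most $m$ stationary strategies $Q_i$ there is a stationary strategy $A$ such that:*

- *$A(\sigma)$ is a continuous function of $\sigma$ and of the predictions $Q_i(T^w\sigma)$, $0\le w<W$;*
- *on every sequence and every set $I$ of $C$ consecutive rounds,*
$$\sum_{n\in I}\lambda(A(\sigma_n),y_n)\le\min_i\sum_{n\in I}\lambda(Q_i(\sigma_n),y_n)+\epsilon C.$$

**Proof.** For a convex loss with values in $[0,1]$ and at most $m$ experts, the exponentially weighted average forecaster tuned to horizon $W$ has regret at most $\sqrt{(W/2)\ln m}$ over $W$ rounds ([4], Theorem 2.2). Let $A(\sigma)$ be the mean of the predictions of $W$ copies of this forecaster, started $0,1,\dots,W-1$ rounds ago. The first property is clear.

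On a given sequence, $A$ is the mean of $W$ algorithms, each restarting on one residue class modulo $W$. For each of them, $I$ consists of at most $C/W$ complete runs and fewer than $2W$ other rounds. By convexity, the regret of $A$ on $I$ is at most $C\sqrt{(\ln m)/(2W)}+2W$. Choose $W$, and then $C$, large enough. ∎

### The budget

Take $W$ and $C$ from Lemma 2 and an integer $B\ge2mC/\epsilon$. Set
$$\Delta_j:=c^{1-j},\qquad t_j:=\Delta_1+\dots+\Delta_j,\qquad\delta:=\frac{\epsilon\Delta_m}{4m},\qquad\eta:=\frac\delta m,\qquad\kappa:=\frac\delta B.$$
Thus $t_0=0$, $t_1=1$, $t_m=\Delta_m[m]\le m$, and $\delta\le1/8$.

Put $\beta_0:=0$, $\beta_m:=1$, and $\beta_j(t):=\min(1,(t_j-\delta-t)^+/\delta)$ for $0<j<m$. The functions $\alpha_j:=\beta_j-\beta_{j-1}$, $1\le j\le m$, are non-negative and sum to 1. They satisfy
$$\alpha_j=1\text{ on }[t_{j-1},t_j-2\delta],\qquad\alpha_j=0\text{ on }[t_j-\delta,\infty)\text{ if }j<m,\tag{4}$$
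$$\sum_j|\alpha_j(t)-\alpha_j(t')|\le2m|t-t'|/\delta.\tag{5}$$

The space of continuous stationary strategies is separable in the uniform metric. Let $D_1,D_2,\dots$ list a countable dense subset, each member infinitely often, and put $l_k(\sigma,y):=\lambda(D_k(\sigma),y)$.

We shall construct continuous *budgets* $b_k:\Sigma\to[1/2,t_m]$ with $t_m=b_0\ge b_1\ge\cdots$. The interval $(b_k,b_{k-1}]$ is the part of the budget spent on $D_k$. Suppose $b_0,\dots,b_k$ have been defined.

*Selected strategies.* Put $P_m:=\gamma^*$. For $j<m$ and $\sigma$ with $b_k(\sigma)<t_j$, put
$$P_j(\sigma):=\frac1{\Delta_{j+1}}\sum_{i=1}^k\bigl|(b_i(\sigma),b_{i-1}(\sigma)]\cap(t_j,t_{j+1}]\bigr|\;D_i(\sigma),\tag{6}$$
where $|\cdot|$ denotes length. This is a convex combination. It is continuous on the open set $\{b_k<t_j\}$, and later stages do not change its value there. Where $P_j$ is not defined at any stage, we set it equal to $\gamma^*$.

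*Current loss.* Put
$$s_k(\sigma,y):=\sum_{j=1}^m\alpha_j(b_k(\sigma))\,\lambda(P_j(\sigma),y).$$
By (4), this involves only values of $P_j$ that are already defined, and it is continuous.

*Potential.* Put
$$\phi_k:=\frac1{b_k}\Bigl(\Delta_m\rho+\epsilon-\sum_{i=1}^k(b_{i-1}-b_i)(s_{i-1}-c\,l_i)\Bigr),\qquad f_{k+1}:=s_k-c\,l_{k+1}-\phi_k.\tag{7}$$

*Next budget.* Apply Lemma 1 to $f_{k+1}$, with $2^{-k-1}\kappa$ in place of $\kappa$, to obtain $\theta_{k+1}$. Put
$$b_{k+1}:=\max\Bigl(\frac12,\ \frac{b_k}{1+\eta\,\theta_{k+1}}\Bigr).$$

This completes the recursion. The last expression is 1-Lipschitz in each of $b_k$ and $\theta_{k+1}$, and $m\eta=\delta$. Therefore, for all $k$,
$$0\le b_k-b_{k+1}\le\delta,\qquad|b_k-b_k\circ T|\le\kappa.\tag{8}$$

The next lemma says that when the budget is nearly exhausted, the potential covers the whole current loss.

**Lemma 3.** *If $b_k(\sigma)\le3/4$, then $\phi_k(\sigma,y)\ge s_k(\sigma,y)$ for all $y$. Consequently $f_{k+1}(\sigma,y)\le0$.*

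**Proof.** Fix $(\sigma,y)$ and write $\pi_j:=\lambda(P_j(\sigma),y)$. Since $b_k\le1-2\delta$, we have $s_k=\pi_1$. For $t\in(b_k,t_m]$, let $i(t)$ be the index $i$ with $t\in(b_i,b_{i-1}]$. The sum in (7) equals
$$\int_{b_k}^{t_m}\bigl(s_{i(t)-1}-c\,l_{i(t)}\bigr)\,dt.$$

If $t\in(t_{j-1},t_j-3\delta]$, then $b_{i(t)-1}\in(t_{j-1},t_j-2\delta]$ by (8), so $s_{i(t)-1}=\pi_j$ by (4). The remaining values of $t$ have total length at most $3m\delta\le\epsilon$. Hence
$$\int_{b_k}^{t_m}s_{i(t)-1}\,dt\le(1-b_k)\pi_1+\sum_{j=2}^m\Delta_j\pi_j+\epsilon.$$
By (6) and the convexity and non-negativity of $\lambda$,
$$c\int_{b_k}^{t_m}l_{i(t)}\,dt\ge\sum_{j=1}^{m-1}c\,\Delta_{j+1}\pi_j=\sum_{j=1}^{m-1}\Delta_j\pi_j.$$
Substituting both bounds in (7) gives
$$b_k\phi_k\ge\Delta_m(\rho-\pi_m)+b_k\pi_1\ge b_ks_k.\qquad∎$$

**Lemma 4.** *For every stationary $\mu$ and every continuous $D:\Sigma\to\Gamma$,*
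$$\inf_k\ \mathbb E_\mu\bigl(s_k(\sigma_0,y_0)-c\,\lambda(D(\sigma_0),y_0)\bigr)\le\frac\rho{[m]}+2\epsilon.$$

**Proof.** From (7),
$$\phi_k=\phi_{k-1}-\frac{b_{k-1}-b_k}{b_k}\,f_k.$$
The fraction lies in $[0,\eta\theta_k]$, and it equals $\eta\theta_k$ where $b_{k-1}>3/4$. Elsewhere $f_k\le0$ by Lemma 3. So $\phi_k\le\phi_{k-1}-\eta\theta_kf_k$ everywhere, and the choice of $\theta_k$ gives
$$\mathbb E_\mu\phi_k\le\mathbb E_\mu\phi_{k-1}-\eta\,(\mathbb E_\mu f_k)^++2^{-k}\kappa.$$

Summing over $k$ has two consequences. First, $\mathbb E_\mu\phi_k\le\phi_0+\kappa\le\rho/[m]+2\epsilon$ for all $k$. Second, since $\phi_k\ge-2m$ by (7), the series $\sum_k(\mathbb E_\mu f_k)^+$ converges. Therefore
$$\limsup_{k\to\infty}\mathbb E_\mu(s_{k-1}-c\,l_k)=\limsup_{k\to\infty}\mathbb E_\mu(f_k+\phi_{k-1})\le\frac\rho{[m]}+2\epsilon.$$
Now pass to a subsequence along which $D_k\to D$ uniformly. ∎

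### The strategy

Let $b:=\inf_kb_k$. This function is upper semicontinuous, and $|b-b\circ T|\le\kappa$. For $j<m$, the strategy $P_j$ is continuous on the open set $\{b<t_j\}$. Define open sets $O_1\subseteq\dots\subseteq O_m:=\Sigma$ by
$$O_j:=\Bigl\{\sigma:\min_{0\le i<B}b(T^i\sigma)<t_j-\delta\Bigr\},\qquad j<m.$$
Let $A_j$ be the strategy that Lemma 2 gives for the family $P_j,\dots,P_m$. Our strategy is
$$S(\sigma):=A_{J(\sigma)}(\sigma),\qquad\text{where }J(\sigma):=\min\{j:\sigma\in O_j\}.$$

**Lemma 5.** *The strategy $S$ has level at most $m$. For every $k$ and every sequence,*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\bigl(\lambda(S(\sigma_n),y_n)-s_k(\sigma_n,y_n)\bigr)\le3\epsilon.$$

**Proof.** The sets $\{J\le j\}=O_j$ are open, so $J$ is upper semicontinuous. If $j<m$ and $\sigma\in O_j$, then
$$b(T^w\sigma)<t_j-\delta+B\kappa=t_j\qquad\text{for }0\le w<B.$$
So the functions $P_i\circ T^w$ with $i\ge j$ and $w<W$ are continuous on $O_j$, and hence so is $A_j$. The strategy $A_m$ is continuous everywhere. Thus $J$ is a counter for $S$.

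Fix a sequence and cut the rounds $1,2,\dots$ into blocks of length $C$. For each $j$, the set $\{n:\sigma_n\in O_j\}$ is a union of intervals of length $B$. Hence $J(\sigma_n)$ changes at most $m(2N/B+2)$ times in the first $N$ rounds. The blocks on which it is not constant therefore have upper density at most $2mC/B\le\epsilon$.

Consider a block $I$ on which $J(\sigma_n)=j$ throughout, and let $n_0$ be its first round. Put $a_i:=\alpha_i(b_k(\sigma_{n_0}))$. If $a_i>0$, then $\sigma_{n_0}\in O_i$ by (4), so $i\ge j$. Lemma 2 gives
$$\sum_{n\in I}\lambda(S(\sigma_n),y_n)\le\sum_{n\in I}\sum_ia_i\,\lambda(P_i(\sigma_n),y_n)+\epsilon C.$$
By (5) and (8), the inner sum differs from $s_k(\sigma_n,y_n)$ by at most $2mC\kappa/\delta=2mC/B\le\epsilon$. Adding the three error terms proves the lemma. ∎

### The proof

Fix a sequence $\omega\in\Omega$ and a continuous $D$. Choose a subsequence of values of $N$ along which the upper limit in (2) is attained and the empirical distribution of the first $N$ shifts of $\omega$ converges weakly. Its limit $\mu$ is stationary.

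Since $s_k$ and $D$ are continuous, Lemma 5 bounds the upper limit in (2) by
$$3\epsilon+\mathbb E_\mu\bigl(s_k(\sigma_0,y_0)-c\,\lambda(D(\sigma_0),y_0)\bigr)$$
for every $k$. Lemma 4 now gives $R_c(S)\le\rho/[m]+5\epsilon$. As $\epsilon$ is arbitrary, Theorem 1 follows.

## 4 Proof of Theorem 2

For a probability measure $p$ on $\mathbf Y$, write
$$\lambda(\gamma,p):=\int\lambda(\gamma,y)\,p(dy),\qquad H(p):=\min_{\gamma\in\Gamma}\lambda(\gamma,p).$$
The function $H$ is weakly continuous, and $\max_pH(p)=\rho$ by the minimax theorem [15].

Reality will start from independent observations and make them more predictable in small steps. Each step changes the distribution of the process arbitrarily little in the weak topology, so Predictor can react only by lowering his counter.

Fix a signal $x^*$, to be used on every round, and a finite set $\mathbf Y_0\subseteq\mathbf Y$ of size $d$. Let $\Sigma_0$ be the set of histories with all signals equal to $x^*$ and all observations in $\mathbf Y_0$. We abbreviate $(\dots,y_{n-2},y_{n-1})$ to $y_{<n}$.

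### Periodically driven sources

A *kernel* is a map $q$ from $Z\times\mathbf Y_0^M$ to the strictly positive probability vectors on $\mathbf Y_0$, where $Z$ is a finite set and $M\ge1$. A process $(z_n,y_n)_{n\in\mathbb Z}$ is *driven by $q$* if the conditional distribution of $y_n$, given the whole sequence $z$ and $y_{<n}$, is
$$p_n:=q(z_n,y_{n-M},\dots,y_{n-1}).$$

**Lemma 6.** *Fix a kernel $q$. For each stationary distribution $\zeta$ of $z$ there is exactly one distribution of $(z,y)$ driven by $q$. It is stationary and depends weakly continuously on $\zeta$. Under it, the conditional distribution of $y_{<n}$ given $z$ depends only on $z_{<n}$.*

**Proof.** Fix $z$ and generate observations by $q$ from time $-L$ on, starting from an arbitrary word of length $M$. Run two such chains independently until their last $M$ symbols agree, and together afterwards. In any $M$ consecutive rounds they meet with probability bounded away from zero, uniformly in $z$ and in their states.

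Hence, as $L\to\infty$, the distribution of any fixed finite set of observations converges, uniformly in $z$ and in the initial word. The limit $Q_z$ does not depend on the initial word, and it is the only distribution of $y$ with the required conditional probabilities. The map $z\mapsto Q_z$ is continuous and commutes with the shift, and the $Q_z$-distribution of $y_{<n}$ involves only $z_{<n}$. The required joint distribution is $\zeta(dz)\,Q_z(dy)$. ∎

A *source* is a process driven by some kernel in which $z$ is uniformly distributed on the shifts of one periodic sequence. The phase of $z$ and the last $M$ observations then form an irreducible finite Markov chain, so sources are ergodic.

We shall use the fact that uniform distributions on periodic orbits are weakly dense among the stationary distributions on $Z^{\mathbb Z}$ [14]. To approximate $\zeta$, concatenate the words of a large fixed length, with multiplicities nearly proportional to their $\zeta$-probabilities, and repeat the result periodically.

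**Lemma 7.** *For every Borel $S$ and every source,*
$$R_c^{\rm erg}(S)\ge\mathbb E\bigl(\lambda(S(\sigma_0),p_0)-cH(p_0)\bigr).$$

**Proof.** The expected loss of $S$ is $\mathbb E\lambda(S(\sigma_0),p_0)$. It suffices to find continuous strategies whose expected losses tend to $\mathbb EH(p_0)$.

By stationarity, the conditional mutual information $I(z;y_n\mid y_{<n})$ does not depend on $n$. By the chain rule, its sum over $n=1,\dots,N$ is at most the logarithm of the period of $z$. So it is zero, and $p_0$ is almost surely the conditional distribution of $y_0$ given $y_{<0}$ alone.

Let $p^{(k)}$ be the conditional distribution of $y_0$ given $y_{-k},\dots,y_{-1}$. By martingale convergence, $p^{(k)}\to p_0$ almost surely. Choosing a minimizer of $\lambda(\cdot,p^{(k)})$ gives a function $\mathbf Y_0^k\to\Gamma$. As $\Gamma$ is convex, a partition of unity extends it continuously to $\mathbf Y^k$. The resulting strategy has expected loss $\mathbb EH(p^{(k)})$, which tends to $\mathbb EH(p_0)$. ∎

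### Reality's potential

Write $\mathbb E_p$ for expectation when the observations are independent with distribution $p$.

**Lemma 8.** *Let $S$ be Borel, let $J$ be a counter for the restriction of $S$ to $\Sigma_0$, and let $p$ have support $\mathbf Y_0$. Then*
$$R_c^{\rm erg}(S)\ge H(p)\,\mathbb E_p\frac1{[J(\sigma_0)]}.$$

**Proof.** If $d=1$, then $H(p)=0$ and Lemma 7 suffices. Let $d\ge2$ and $\epsilon\in(0,1)$. For $\sigma\in\Sigma_0$ and a probability vector $r$ on $\mathbf Y_0$, define
$$\Phi(\sigma,r):=\min\Bigl(\frac{\lambda(S(\sigma),r)}{[J(\sigma)]},\ \frac{H(r)}{[J(\sigma)-1]}\Bigr),$$
where the second term is $+\infty$ if $J(\sigma)=1$. Then
$$H(r)/[J(\sigma)]\le\Phi(\sigma,r)\le1.\tag{9}$$

*Step 1: $\Phi$ is lower semicontinuous.* Let $(\sigma^i,r^i)\to(\sigma,r)$. Passing to a subsequence, we may assume that $J(\sigma^i)$ has a constant value $j$, and then $j\le J(\sigma)$. If $j=J(\sigma)$, then $S(\sigma^i)\to S(\sigma)$ and $\Phi(\sigma^i,r^i)\to\Phi(\sigma,r)$. If $j<J(\sigma)$, then (9) gives
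$$\liminf_i\Phi(\sigma^i,r^i)\ge\frac{H(r)}{[j]}\ge\frac{H(r)}{[J(\sigma)-1]}\ge\Phi(\sigma,r).$$

It follows that
$$V(\sigma,r):=\Phi(\sigma,r)+\epsilon\|r\|_2^2$$
is lower semicontinuous, with values in $[0,2]$. Let $V^*$ be the supremum of $\mathbb EV(\sigma_0,p_0)$ over all sources.

*Step 2: where the regret is small, $r$ can be split.* Define
$$G(\sigma,r):=c\Bigl(H(r)-\frac{[J(\sigma)-1]}{[J(\sigma)]}\,\lambda(S(\sigma),r)\Bigr),\qquad U:=\{G>\epsilon\}.$$
Since $[j]=1+c[j-1]$,
$$\lambda(S(\sigma),r)-cH(r)=\frac{\lambda(S(\sigma),r)}{[J(\sigma)]}-G(\sigma,r)\ge\Phi(\sigma,r)-G(\sigma,r).\tag{10}$$
Also, wherever $G\ge0$, the minimum defining $\Phi$ equals its first term, which is linear in $r$.

Put $h:=\epsilon/(2cd)$. If the two largest coordinates of $r$ exceed $2h$, let $v(r)$ be the vector with entries $h$ and $-h$ at these two coordinates and zero elsewhere, ties being broken in a fixed way. Otherwise let $v(r):=0$. If $r$ is strictly positive, so are $r\pm v(r)$.

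Let $(\sigma,r)\in U$. By (1), $1-\max_yr(y)\ge H(r)>\epsilon/c$, so $v(r)\ne0$. Replacing $r$ by $r\pm v(r)$ changes each of $H(r)$ and $\lambda(S(\sigma),r)$ by at most $h$, and so changes $G$ by at most $2ch\le\epsilon$. Thus $G>0$ at all three points, and
$$\tfrac12V(\sigma,r+v(r))+\tfrac12V(\sigma,r-v(r))=V(\sigma,r)+2\epsilon h^2\qquad\text{on }U.\tag{11}$$

*Step 3: sources can imitate the splitting.* We show that every source satisfies
$$V^*\ge\mathbb EV(\sigma_0,p_0)+2\epsilon h^2\,\mathbb P\{(\sigma_0,p_0)\in U\}.\tag{12}$$

Let $q$ be its kernel and let $\tau>0$. The event $\{(\sigma_0,p_0)\in U\}$ is determined by $(z_0,y_{<0})$. After increasing $M$, we can find $K\subseteq Z\times\mathbf Y_0^M$ such that this event and $\{(z_0,y_{-M},\dots,y_{-1})\in K\}$ have symmetric difference of probability at most $\tau$. Define a kernel with driving alphabet $Z\times\{-1,1\}$ by
$$q'\bigl((a,\xi),w\bigr):=q(a,w)+\xi\,\mathbf 1_K(a,w)\,v\bigl(q(a,w)\bigr),$$
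and write $p'_n$ for the conditional distributions it produces.

First drive $q'$ by $(z_n,\xi_n)$, where $z$ is as before and the $\xi_n$ are independent fair signs, independent of $z$. By the last assertion of Lemma 6, $\xi_n$ is independent of $(z,y_{<n})$. Averaging over the signs shows that $(z,y)$ is driven by $q$. By uniqueness, $(z,y)$ has its original distribution. Hence (11) gives
$$\mathbb EV(\sigma_0,p'_0)\ge\mathbb EV(\sigma_0,p_0)+2\epsilon h^2\,\mathbb P\{(\sigma_0,p_0)\in U\}-2\tau.\tag{13}$$

Now approximate the distribution of $(z,\xi)$ by uniform distributions on periodic orbits, keeping the kernel $q'$. This produces sources, and by Lemma 6 their distributions converge weakly to that of the process just considered. The pair $(\sigma_0,p'_0)$ is a continuous function of the trajectory, and $V$ is bounded and lower semicontinuous. So $V^*$ is at least the left-hand side of (13). Letting $\tau\to0$ proves (12).

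*Step 4: a nearly extremal source.* Choose a source with $\mathbb EV(\sigma_0,p_0)\ge V^*-2\epsilon^2h^2$. By (12), $\mathbb P\{(\sigma_0,p_0)\in U\}\le\epsilon$. Since $G\le c$ everywhere and $G\le\epsilon$ outside $U$, we get $\mathbb EG(\sigma_0,p_0)\le(1+c)\epsilon$. Lemma 7 and (10) yield
$$R_c^{\rm erg}(S)\ge\mathbb E\Phi(\sigma_0,p_0)-(1+c)\epsilon\ge V^*-(3+c)\epsilon.$$
Independent observations with distribution $p$ form a source, so $V^*\ge H(p)\,\mathbb E_p(1/[J(\sigma_0)])$ by (9). Let $\epsilon\to0$. ∎

### The proof

Let $J:\Sigma\to\{1,\dots,m\}$ be a counter for $S$. Choose $p^*$ with $H(p^*)=\rho$, and let $\mathbf Y^*$ be its support. Take probability measures $p^i\to p^*$ supported on finite subsets of $\mathbf Y^*$, and apply Lemma 8 to each of them. The function $1/[J]$ is lower semicontinuous, so in the limit
$$R_c^{\rm erg}(S)\ge\rho\,\mathbb E_{p^*}\frac1{[J(\sigma_0)]}\ge\frac\rho{[m]}.$$

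Suppose that $\rho>0$ and $R_c^{\rm erg}(S)=\rho/[m]$. Then the closed set $\{J=m\}$ has probability one under $p^*$. It therefore contains every history with signals $x^*$ and observations in $\mathbf Y^*$, and the restriction of $S$ to these histories is continuous. We may thus apply Lemma 8 to each $p^i$ with the constant counter 1. This gives $R_c^{\rm erg}(S)\ge\rho$, so $m=1$.

## 5 Proof of Theorem 3

Let $N(\sigma)$ be the number of guesses that an $m$-guess rule makes on $\sigma$. All of them are made after reading some finite part of $\sigma$. So $N$ is lower semicontinuous, and the last guess is locally constant on each set $\{N=i\}$. Hence $m+1-N$ is a counter, and Theorem 2 applies.

Conversely, let $S$ have a counter $J\le m$, and let $\tau>0$. For a finite word $w$, let $j(w)$ be the maximum of $J$ over the histories whose reading begins with $w$. Let $K_w$ be the set of those histories at which the maximum is attained. Consider the following rule. Having read $w$, it announces a point of $S(K_w)$, provided that this set has diameter at most $\tau$ and no guess has yet been made at the current value of $j(w)$.

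As a history $\sigma$ is read, $j(w)$ does not increase, so there are at most $m$ guesses. By upper semicontinuity, $j(w)$ eventually equals $J(\sigma)$. From then on $\sigma\in K_w$, and the diameter of $S(K_w)$ tends to zero. So a guess is made at this value of $j(w)$; it is the last guess, and it lies within $\tau$ of $S(\sigma)$.

Thus every strategy of level at most $m$ is a uniform limit of $m$-guess rules. Theorem 1 and the uniform continuity of $\lambda$ give the upper bound.

For the last statement take $\mathbf Y=\{0,1\}$, $\Gamma=[0,1]$, $\lambda(\gamma,y)=(\gamma-y)^2$ and $c=1$, so that $\rho=1/4$. Write $g(\sigma_0):=\mu(y_0=1\mid y_{<0})$. Then
$$\mathbb E_\mu\bigl((S-y_0)^2-(D-y_0)^2\bigr)=\mathbb E_\mu(S-g)^2-\mathbb E_\mu(D-g)^2,$$
and the last expectation has infimum zero over continuous $D$. So $R_1^{\rm erg}(S)$ is the supremum displayed in the theorem.

## 6 Clocks and revisions

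The closest earlier work is [16], from which we take the protocol, the benchmark class and the use of a dense sequence of competitors. The argument sketched in its Section 7 against continuous stationary universal strategies uses a self-map of $\Gamma$ without fixed points, with a circle as the example. By Schauder's theorem, a compact convex $\Gamma$ has no continuous map of this kind. The case $m=1$ of Theorem 2 proves the claim for every convex game with $\rho>0$, with the exact constant.

The infinite past is essential. If the past is finite, its length is a clock, and universal predictors such as those of Feder, Merhav and Gutman [5] are available. Predictors that do not keep time have been studied against smaller benchmark classes. Examples are the finite-memory predictors of Meron and Feder [10] and the fixed-share algorithm of Herbster and Warmuth [6]. For a finite class of continuous competitors, Lemma 2 shows that continuity and stationarity together allow arbitrarily small regret. The trade-off (3) comes from competing with all continuous strategies at once.

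Several tools used above are borrowed. The relation between levels of discontinuity and mind changes is developed in general by de Brecht [3], and the first part of Section 5 is an elementary version of it. Lemma 1 applies a confidence function to a discounted average of past gains, as Kapralov and Panigrahy do [9]; it is also related to the weak calibration of Kakade and Foster [8]. Splitting a distribution into posteriors is a standard device in repeated games with incomplete information [2]. To our knowledge, formula (3) and the two potentials $\phi_k$ and $\Phi$ that prove it are new.

### Ergodic Reality

Ornstein [13] showed that, for every ergodic process on a finite alphabet, the conditional distribution of $y_0$ given $y_{<0}$ can be recovered almost surely as the limit of estimates based on longer and longer parts of the past. Algoet [1] and Morvai, Yakowitz and Györfi [12] extended and simplified the construction. Morvai and Weiss [11] survey this area, including the impossibility of forward estimation and estimation along stopping times.

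These backward estimators may revise their answers infinitely often, and their guarantees are almost sure statements about stationary processes. Theorem 3 gives the exact cost of each finite bound on the number of revisions. By (3), this cost does not increase when all stochastic assumptions are dropped.

## 7 Conclusion

The minimax regret of stationary strategies is inversely proportional to their level of discontinuity, and it decreases geometrically with the level once a factor $c>1$ is allowed.

Two variants remain open. First, Predictor could randomize the moments at which he revises, drawing on each round a strategy of level at most $m$ at random. The proof of Lemma 8 uses Reality's knowledge of the counter and does not cover this case. Second, Reality could be confined to a closed shift-invariant subset of $\Omega$. Theorem 1 still gives an upper bound, but the sources of Section 4 may be unavailable. It would be interesting to know which sequences of minimax values, indexed by $m$, can then occur.
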